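# A Newton-Kantorovich theorem for super-Halley methods of order 2n+2, sharp for analytic operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fourth-order super-Halley method evaluates the second derivative once, at one third of the Newton step. We make it the first member of a sequence of methods in Banach spaces. The $n$th member uses one value of $F$, one of $F'$, and $n$ values of $F''$ taken at Gauss-Jacobi points of a polynomial curve. For analytic operators with a power series majorant, every member converges under the sharp condition for the existence of a solution. In Smale's setting this is $\gamma\eta\le 3-2\sqrt2$, for all $n$. When the condition is strict, the error after $k$ steps is at most $Cq^{(2n+2)^k}$, with explicit $C$ and $q<1$ independent of $n$. The same conclusions hold for operators with a Lipschitz derivative of order $2n+1$, if one coefficient of the majorant is enlarged by a factor depending on $n$. No deterministic method with the same information has a higher uniform order.

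**MSC:** 65J15; 65H10; 47J25; 42C05

**Keywords:** nonlinear equations in Banach spaces; super-Halley method; Newton-Kantorovich theorem; majorizing sequence; Jacobi polynomials

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open, and let $F:\Omega\to Y$ be twice continuously Fréchet differentiable. We consider the equation

$$F(x)=0. \tag{1}$$

Kantorovich's majorant principle [1] proves the convergence of Newton's method for (1) by comparing it with Newton's method for a scalar function. Semilocal theorems are also known for third-order methods, such as the super-Halley method [2] and Halley's method [3].

Kou *et al.* [4] found that the super-Halley method gains one order when its second derivative is moved. With $\Gamma=F'(x)^{-1}$, the resulting step is

$$x^+=x-\Big[I+\tfrac12K_F(I-K_F)^{-1}\Big]\Gamma F(x),\qquad K_F=\Gamma F''\big(x-\tfrac13\Gamma F(x)\big)\Gamma F(x). \tag{2}$$

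Its semilocal convergence was studied by Wang *et al.* [5], by Zheng and Gu [6], and by Zheng [7], who gave the following result. Throughout, $\Gamma_0=F'(x_0)^{-1}$.

**Theorem 1** ([7]) *Let $\Omega$ be convex, $\|\Gamma_0F(x_0)\|\le\eta$ and $\|\Gamma_0F''(x_0)\|\le\gamma$. Let $\Gamma_0F'''$ be bounded by $M$ and $L$-Lipschitz on $\Omega$. Put*

$$g(t)=\tfrac16Kt^3+\tfrac12\gamma t^2-t+\eta,\qquad K\ge M+\frac{5L}{12M\eta+36\gamma}.$$

*If $g$ has positive zeros $r_1<r_2$ and $\overline{B(x_0,r_1)}\subset\Omega$, then the iterates $x_k$ of* (2) *converge to a solution $x^*$. Moreover $\|x_k-x^*\|\le r_1-t_k$, where $t_k$ are the iterates of* (2) *for $g$ starting from $0$.*

The number $1/3$ in (2) is the node of the one-point Gauss rule for the weight $1-s$ in Taylor's remainder. This suggests a question. *Can the one-point rule be replaced by the $n$-point rule, so that the order rises to $2n+2$ while the majorant principle continues to hold, with no smaller set of admissible starting points?*

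For real functions, Brent [8] obtained local order $2n+2$ from $f(x)$, $f'(x)$ and $n$ values of $f''$. His nodes are zeros of polynomials that depend on the data, which has no direct meaning for operators. There is a second difficulty. A majorant proof replaces every term by its norm, so it loses nothing only if all coefficients have the right sign, whereas high-order interpolation formulas have coefficients of both signs.

We answer the question with the following method. Let $P_0,P_1,\dots$ be the monic orthogonal polynomials for the weight $1-s$ on $[0,1]$. Fix $n\ge1$, and let $\theta_1<\dots<\theta_n$ be the zeros of $P_n$. Put

$$\omega_i(s)=\prod_{l=1}^i(s-\theta_l)\quad(0\le i\le n),\qquad \pi_j(s)=\frac{s\,\omega_{j-1}(s)}{\omega_{j-1}(1)}\quad(1\le j\le n).$$

Given $x$, set $v_1=-\Gamma F(x)$. For $j=1,\dots,n$, define

$$
\begin{aligned}
&p_j(s)=x+\sum_{i=1}^j\pi_i(s)v_i,\qquad y_j=p_j(1),\qquad u_j=p_j(\theta_j),\\
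&R_j=F(x)+F'(x)(y_j-x)+\int_0^1B_j(s)\big(p_j'(s),\,y_j-p_j(s)\big)\,ds,\\
&v_{j+1}=-\Gamma R_j\quad(\text{if } j<n),
\end{aligned} \tag{3}
$$

where $B_j$ is the polynomial of degree less than $j$ with $B_j(\theta_i)=F''(u_i)$ for $i\le j$. The step ends with

$$J=F'(x)+\int_0^1B_n(s)p_n'(s)\,ds,\qquad w=-J^{-1}R_n,\qquad x^+=y_n+w. \tag{4}$$

All integrands are polynomials. A step needs one value of $F$, one of $F'$, $n$ values of $F''$, and linear solves with two operators. For $n=1$ we have $\theta_1=1/3$, $R_1=\frac12F''(u_1)v_1^2$ and $J=F'(x)(I-K_F)$, so (3)-(4) is exactly (2).

For analytic $F$ we prove that (3)-(4) obeys the majorant principle with no loss, for every $n$. In the setting of Smale's point estimates [9] this gives the sharp constant $3-2\sqrt2$, found for Newton's method by Wang and Han [10]. That constant is known for the Halley and Euler families of arbitrary order [11, 12], but those methods use derivatives of growing order. We know of no earlier semilocal theorem of this kind, for orders above four, that uses a single value of $F$ and of $F'$ and otherwise only $F''$.

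The order $2n+2$ is maximal for this information. For $n\ge2$ it lies below the Kung-Traub bound for $n+2$ unrestricted scalar evaluations, recently proved by Colbrook [13].

The signs are controlled by two ideas from the theory of orthogonal polynomials. One is Askey's proof of nonnegative linearization [14]. The other is a theorem that Cohn and Kumar [15] proved in their work on energy minimization on spheres.

Section 2 establishes the sign properties and analyzes the majorizing sequence. Section 3 contains the convergence theorem and its consequences. Section 4 gives examples, and Section 5 concludes.

## 2 Analysis of convergence

Write $N=2n+2$. Let

$$g(t)=\eta-t+\sum_{r\ge2}\gamma_rt^r,\qquad \eta>0,\quad\gamma_r\ge0, \tag{5}$$

and suppose that $g'$ has a positive zero $\alpha$ inside the interval of convergence. Put

$$\beta=\alpha-\sum_{r\ge2}\gamma_r\alpha^r.$$

On $[0,\alpha]$ the function $g$ is strictly convex and decreasing, and $g(\alpha)=\eta-\beta$. Hence it has a zero $r_1\in(0,\alpha]$ exactly when $\eta\le\beta$.

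When $\eta\le\beta$, we assume that $\Gamma_0$ exists, that $\|\Gamma_0F(x_0)\|\le\eta$, that $\overline{B(x_0,r_1)}\subset\Omega$, and that one of the following holds. Norms of derivatives are multilinear norms.

**(A)** On $B(x_0,r_1)$, $F$ is the sum of its Taylor series at $x_0$, and $\|\Gamma_0F^{(r)}(x_0)\|\le r!\,\gamma_r$ for all $r\ge2$.

**(B)** On $B(x_0,r_1)$, $F$ is $N-1$ times differentiable and $\Gamma_0F^{(N-1)}$ is $L$-Lipschitz. Moreover $\|\Gamma_0F^{(r)}(x_0)\|\le r!\,\gamma_r$ for $2\le r<N$, and $C_nL\le N!\,\gamma_N$.

The constant $C_n\ge1$ depends only on $n$ and is defined in (13).

We use two standard facts about the polynomials $P_l$, which are shifted Jacobi polynomials with parameters $(1,0)$ [16]. The first is the recurrence

$$sP_l=P_{l+1}+\xi_lP_l+\zeta_lP_{l-1},\qquad \xi_l=\frac12-\frac1{2(2l+1)(2l+3)},\quad \zeta_l=\frac{l(l+1)}{4(2l+1)^2}. \tag{6}$$

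Both $\xi_l$ and $\zeta_l$ increase with $l$, and $\zeta_0=0$. The second is the kernel formula

$$P_l=\frac{P_l(1)}{(l+1)^2}\sum_{m=0}^l(2m+1)L_m,$$

where $P_l(1)>0$ and the $L_m$ are the Legendre polynomials on $[0,1]$ with $L_m(1)=1$. It gives

$$|P_l|\le P_l(1)\ \text{ on }[0,1],\qquad \int_0^1P_lh\,ds=\frac{P_l(1)h(1)}{(l+1)^2}\quad\text{if }\deg h\le l. \tag{7}$$

Let $I_j$ denote interpolation at $\theta_1,\dots,\theta_j$. Let $\mathcal P$ be the cone of nonnegative linear combinations of the $P_l$. Let $\mathcal C$ be the cone of nonnegative linear combinations of the products $P_n^rP_l$ with $r\ge0$ and $0\le l<n$.

By orthogonality and (7), every $h\in\mathcal P$ satisfies

$$\int_0^1(1-s)h\,ds\ge0,\qquad \int_0^1h\,ds\ge0, \tag{8}$$

and the second inequality is strict unless $h=0$.

**Lemma 1** *The cones $\mathcal P$ and $\mathcal C$ are closed under multiplication, and $\mathcal C\subset\mathcal P$. If $f\in\mathcal C$, then $f-I_nf\in\mathcal P$.*

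*Proof* We follow Askey's induction [14], keeping track of the larger index. For $l<m$ put $\Delta_{l,m}=P_{l+1}P_m-P_lP_{m+1}$. Computing $sP_lP_m$ from (6) in two ways gives

$$\Delta_{l,m}=(\xi_m-\xi_l)P_lP_m+(\zeta_m-\zeta_l)P_lP_{m-1}+\zeta_l\Delta_{l-1,m-1},$$

where the last term is absent if $l=0$. Iterating this identity shows the following. For $1\le l\le m$, the product $P_lP_m$ is a nonnegative combination of products $P_{l'}P_{m'}$ with $l'<l$ and $l'\le m'\le m+1$.

Induction on $l$ now gives $P_lP_m\in\mathcal P$. Thus $\mathcal P$ is closed under multiplication and contains $\mathcal C$.

The same induction gives $P_lP_m\in\mathcal C$ for $l\le m\le n$. Indeed, this is clear if $l=0$ or $m=n$, and in the other cases $m+1\le n$. Since $P_n\mathcal C\subset\mathcal C$, the cone $\mathcal C$ is closed under multiplication.

Finally, $I_n$ fixes $P_l$ for $l<n$ and annihilates multiples of $P_n$. So $f-I_nf\in\mathcal C$ whenever $f\in\mathcal C$. □

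**Lemma 2** *Let $0\le i<n$ and $1\le a\le n$. Then*

(I) *$\omega_i,\pi_a\in\mathcal C$, and $|\pi_a|\le1$ on $[0,1]$;*

(II) *$\pi_a'$ and $\delta_a:=(1-\pi_a)/(1-s)$ belong to $\mathcal P$.*

*Proof* (I) We use [15, Theorem 3.1], in the following form. If $\theta_1<\dots<\theta_n$ are the zeros of the $n$th monic orthogonal polynomial of a positive measure and $i<n$, then $\prod_{l\le i}(s-\theta_l)$ is a positive combination of the monic orthogonal polynomials of degrees $0,\dots,i$.

Hence $\omega_i\in\mathcal C$. Since $s=P_1+\frac13\in\mathcal C$, Lemma 1 gives $\pi_a\in\mathcal C$. By (7), $|\pi_a|\le\pi_a(1)=1$.

(II) The polynomial $(sP_l)'$ has degree $l$ and a positive leading coefficient. For $m<l$, integration by parts, orthogonality and (7) give

$$\int_0^1(1-s)(sP_l)'P_m\,ds=\int_0^1P_l\cdot sP_m\,ds>0.$$

So $(sP_l)'\in\mathcal P$. Since $\omega_{a-1}\in\mathcal P$, we get $\pi_a'\in\mathcal P$.

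Next, $S_l=(P_l(1)-P_l)/(1-s)$ has degree less than $l$. For $m<l$, (7) gives

$$\int_0^1(1-s)S_lP_m\,ds=P_l(1)P_m(1)\Big[\frac1{(m+1)^2}-\frac1{(l+1)^2}\Big]>0.$$

So $S_l\in\mathcal P$. If $\pi_a=\sum c_lP_l$ with $c_l\ge0$, then $\delta_a=\sum c_lS_l\in\mathcal P$. □

We now introduce the constants and functionals that occur in one step. For $0\le i<n$ and $1\le a,b,j\le n$, put

$$
\begin{aligned}
&c_{iab}=\int_0^1\omega_i\pi_a'(1-\pi_b)\,ds,&&d_{ia}=\int_0^1\omega_i\pi_a'\,ds,\\
&\Lambda_{jab}f=\int_0^1(f-I_jf)\pi_a'(1-\pi_b)\,ds,\qquad&&\Lambda_af=\int_0^1(f-I_nf)\pi_a'\,ds.
\end{aligned}
$$

Let $\mathcal L$ be the finite set consisting of the $\Lambda_{jab}$, the $\Lambda_a$, and the divided differences $f\mapsto f[\theta_1,\dots,\theta_{i+1}]$. Each is given by a finite signed measure on $[0,1]$. It therefore acts on continuous functions with values in any Banach space, with the same norm bound.

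**Lemma 3** *Suppose that the quantities below are defined and that the curves $p_j([0,1])$ lie in $\Omega$. Let $D_i$ be the divided difference of $F''(u_1),\dots,F''(u_{i+1})$ at $\theta_1,\dots,\theta_{i+1}$. Then $D_i=(F''\circ p_j)[\theta_1,\dots,\theta_{i+1}]$ for $i<j$, and*

$$R_j=\sum_{\max(i+1,a,b)=j}c_{iab}D_i(v_a,v_b),\qquad J=F'(x)+\sum_{i<n,\ a\le n}d_{ia}D_iv_a, \tag{9}$$

$$F(y_j)-R_j=\sum_{a,b\le j}\Lambda_{jab}(F''\circ p_j)(v_a,v_b),\qquad F'(y_n)-J=\sum_{a\le n}\Lambda_a(F''\circ p_n)v_a. \tag{10}$$

*If also the segment from $y_n$ to $x^+$ lies in $\Omega$, then*

$$F(x^+)=\big(F(y_n)-R_n\big)+\big(F'(y_n)-J\big)w+\int_0^1(1-s)F''(y_n+sw)w^2\,ds. \tag{11}$$

*Proof* Since $\pi_l(\theta_i)=0$ for $l>i$, we have $p_j(\theta_i)=u_i$ for $i\le j$. Thus

$$B_j=I_j(F''\circ p_j)=\sum_{i<j}\omega_iD_i.$$

Let $Q_j$ be the integral in (3), and let $Q_0=0$. Then $Q_j$ is the sum of the terms $c_{iab}D_i(v_a,v_b)$ with $\max(i+1,a,b)\le j$. The relations $F'(x)v_1=-F(x)$ and $F'(x)v_{j+1}=-R_j$ give, by induction,

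$$F(x)+F'(x)(y_j-x)=-Q_{j-1}.$$

So $R_j=Q_j-Q_{j-1}$. This is the first formula in (9), and the second is immediate.

The derivative of $F(p_j)+F'(p_j)(y_j-p_j)$ with respect to $s$ is $F''(p_j)(p_j',y_j-p_j)$. The derivative of $F'(p_n)$ is $F''(p_n)p_n'$. Integrating these over $[0,1]$ and subtracting (3) and (4) gives (10). Formula (11) is Taylor's formula at $y_n$ combined with $R_n+Jw=0$. □

By a *monomial* we mean a finite product of the $\pi_a$. Repetitions and the empty product are allowed.

**Lemma 4** *All $c_{iab}$ and $d_{ia}$ are nonnegative. Every $\Lambda\in\mathcal L$ is nonnegative on monomials, and $\Lambda(s^{2n})>0$.*

*Proof* Since $1-\pi_b=(1-s)\delta_b$, the first assertion follows from Lemmas 1 and 2 and (8).

Let $\mathcal W$ be the cone of polynomials that are congruent modulo $\omega_n$ to a nonnegative combination of $\omega_0,\dots,\omega_{n-1}$. For $l\le i<n$ we have

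$$(s-\theta_l)\omega_i=\omega_{i+1}+(\theta_{i+1}-\theta_l)\omega_i,\qquad \theta_{i+1}-\theta_l>0.$$

Multiplying $\omega_i$ successively by the factors of $\omega_a$ shows that $\omega_a\omega_i\in\mathcal W$ for $a\le i<n$. Hence $\mathcal W$ is closed under multiplication. It contains $s=\omega_1+\theta_1$, and so it contains every monomial $f$. This says that $f[\theta_1,\dots,\theta_{i+1}]\ge0$ for $i<n$.

A monomial $f$ also belongs to $\mathcal C$. By Lemmas 1 and 2,

$$f-I_jf=(f-I_nf)+\sum_{i=j}^{n-1}f[\theta_1,\dots,\theta_{i+1}]\,\omega_i\in\mathcal P. \tag{12}$$

Now (8) gives $\Lambda_{jab}f\ge\Lambda_{nab}f\ge0$ and $\Lambda_af\ge0$.

Finally take $f=s^{2n}=\pi_1^{2n}$. Its divided differences are positive because the nodes are positive. The polynomial $h=f-I_nf$ belongs to $\mathcal P$ and is $P_n$ times a monic polynomial of degree $n$. Since $h\pi_a'$ is a nonzero element of $\mathcal P$, we have $\Lambda_af>0$.

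Write $\langle\varphi\rangle=2\int_0^1(1-s)\varphi\,ds$. By orthogonality, $\langle\varphi_1\varphi_2\rangle\ge\langle\varphi_1\rangle\langle\varphi_2\rangle$ on $\mathcal P$. Also

$$\langle h\rangle=\langle P_n^2\rangle>0,\qquad\langle\pi_a'\rangle=2\int_0^1\pi_a\,ds>0,\qquad\langle\delta_b\rangle=2\int_0^1(1-\pi_b)\,ds>0.$$

Therefore $\Lambda_{nab}f=\frac12\langle h\pi_a'\delta_b\rangle>0$. □

The constant in condition (B) is

$$C_n=4^n\max_{\Lambda\in\mathcal L}\frac{\|\Lambda\|}{\Lambda(s^{2n})}. \tag{13}$$

Now apply one step of (3)-(4) to $g$, starting from $t$. We mark the resulting quantities with a bar and call the new point $t^+$.

**Lemma 5** *Let $\eta\le\beta$ and $0\le t<r_1$. The step for $g$ is well defined, and the numbers $\bar v_j,\bar D_i,\bar R_j,\bar w$ are nonnegative. Moreover*

$$g'(t)\le\bar J<0,\qquad t<\bar y_1\le\dots\le\bar y_n\le t^+<r_1\le t+2\bar v_1.$$

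*Proof* By strict convexity, the Newton map $\tau\mapsto\tau-g(\tau)/g'(\tau)$ sends $[0,r_1)$ into itself. So $t<\bar y_1<r_1$.

Suppose that $\bar v_1,\dots,\bar v_j\ge0$ and $\bar y_j<r_1$. Since $|\pi_i|\le1$, the series

$$g''(\bar p_j(s))=\sum_{r\ge0}\frac{g^{(r+2)}(t)}{r!}\sum_{i_1,\dots,i_r\le j}\bar v_{i_1}\cdots\bar v_{i_r}\,\pi_{i_1}(s)\cdots\pi_{i_r}(s) \tag{14}$$

converges absolutely and uniformly on $[0,1]$. Its coefficients are nonnegative. By Lemma 4, $\Lambda(g''\circ\bar p_j)\ge0$ for all $\Lambda\in\mathcal L$. In particular $\bar D_i\ge0$ for $i<j$, and (9) and (10) give

$$0\le\bar R_j\le g(\bar y_j).$$

If $j<n$, then $g'(t)\le g'(\bar y_j)<0$ gives

$$0\le\bar v_{j+1}\le-\frac{g(\bar y_j)}{g'(\bar y_j)},$$

so $\bar y_{j+1}<r_1$. If $j=n$, then (9) and (10) also give $g'(t)\le\bar J\le g'(\bar y_n)<0$. The same argument yields $\bar w\ge0$ and $t^+<r_1$.

Lastly, $-g'$ is concave and nonnegative on $[t,r_1]$. Hence $g(t)=\int_t^{r_1}|g'|\ge\frac12(r_1-t)|g'(t)|$, which is $r_1-t\le2\bar v_1$. □

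The majorizing sequence is defined by $t_0=0$ and $t_{k+1}=t_k^+$. The sign properties also yield its rate of convergence, with no constant depending on $n$.

**Lemma 6** *If $\eta<\beta$ and $q=\eta/\beta$, then*

$$r_1-t_k\le(\alpha-r_1)\frac{q^{N^k}}{1-q^{N^k}}. \tag{15}$$

*If $\eta=\beta$, then*

$$r_1-t_k\le r_1N^{-k/2}. \tag{16}$$

*Proof* Fix $t\in[0,r_1)$ and put $\kappa=g(t)-g(\alpha)>0$. For $0<\sigma\le1$ consider

$$g_\sigma(\tau)=g(\tau)-g(t)+\sigma\kappa.$$

This function differs from $g$ only in its constant term, and $g_\sigma(t)>0\ge g_\sigma(\alpha)$. So Lemma 5 applies to it. Let $T(\sigma)\in(t,\alpha)$ be the result of one step for $g_\sigma$ from $t$, and put

$$\phi(\sigma)=g_\sigma(T(\sigma))/\kappa.$$

In the next two paragraphs, bars refer to this step.

*Nonnegative coefficients.* We have $\bar v_1=\sigma\kappa/|g'(t)|$. By (9), (14) and Lemma 4, all $\bar D_i$, $\bar R_j$, $\bar v_j$ and $\bar K:=\bar J-g'(t)$ are, in turn, power series in $\sigma$ with nonnegative coefficients. The same is true of

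$$\bar w=\bar R_n\sum_{l\ge0}\frac{\bar K^l}{|g'(t)|^{l+1}},$$

and hence of $T$. By (10), it is true of each of the three terms in (11), and hence of $\phi$. All rearrangements involve nonnegative terms, and Lemma 5 shows that the sums are finite for $\sigma\le1$.

*Order of vanishing.* Suppose that $\bar v_i=O(\sigma^i)$ for $i\le j$. Since $\deg\pi_i=i$, the coefficient of $\sigma^m$ in (14) is a polynomial in $s$ of degree at most $m$. Hence $\bar D_i=O(\sigma^i)$ for $i<j$. Every term of $\bar R_j$ in (9) has $i+a+b\ge j+1$, so $\bar R_j=O(\sigma^{j+1})$. By induction this holds for all $j\le n$, and $\bar w=O(\sigma^{n+1})$.

The functional $\Lambda_a$ annihilates polynomials of degree less than $n$. So (10) gives $g'(\bar y_n)-\bar J=O(\sigma^{n+1})$. Next, let $f$ be a polynomial of degree $m$. If $m<n$, then $f-I_nf=0$. Otherwise

$$(f-I_nf)\pi_a'(1-\pi_b)=(1-s)P_nh,\qquad\deg h=m-n+a+b-2.$$

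Therefore $\Lambda_{nab}f=0$ whenever $m+a+b<N$, and (10) gives $g_\sigma(\bar y_n)-\bar R_n=O(\sigma^N)$. By (11), $\phi(\sigma)=O(\sigma^N)$.

*Conclusion.* It follows that $\phi(\sigma)\le\sigma^N\phi(1)$. Also $\phi(\sigma)-\sigma=(g(T(\sigma))-g(t))/\kappa$ is nonincreasing, because $T$ increases and $g$ decreases. Thus

$$\sigma^{-N}\phi(\sigma)\le\phi(1)\le\phi(\sigma)+1-\sigma. \tag{17}$$

Let $\eta<\beta$, and put $\sigma_k=g(t_k)/(g(t_k)+\beta-\eta)$, so that $\sigma_0=q$. Take $t=t_k$. Then $g=g_{\sigma_k}$, and (17) gives

$$\sigma_{k+1}=\frac{\phi(\sigma_k)}{\phi(\sigma_k)+1-\sigma_k}\le\sigma_k^N.$$

So $\sigma_k\le q^{N^k}$. Comparing the slopes of the convex function $g$ on $[t_k,r_1]$ and on $[r_1,\alpha]$, we obtain

$$\frac{r_1-t_k}{\alpha-r_1}\le\frac{g(t_k)}{\beta-\eta}=\frac{\sigma_k}{1-\sigma_k}.$$

This proves (15).

Let $\eta=\beta$. Then $r_1=\alpha$ and $g=g_1$. By (17), $\phi(1)\le(1-\sigma)/(1-\sigma^N)$ for $\sigma<1$. Letting $\sigma\to1$ gives $\phi(1)\le1/N$, so $g(t_k)\le\eta N^{-k}$. The quotient

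$$\frac{g(t)}{(\alpha-t)^2}=\int_0^1(1-s)g''\big(\alpha+s(t-\alpha)\big)\,ds$$

is nondecreasing in $t$, so it is at least $\eta/\alpha^2$. This proves (16). □

The method is unchanged when $F$ is replaced by $\Gamma_0F$. In the remaining proofs under (A) or (B) we therefore take $Y=X$ and $F'(x_0)=I$. If $\|x-x_0\|\le t<r_1$, Taylor expansion at $x_0$ gives

$$\|F'(x)-I\|\le1+g'(t),\qquad\|F^{(r)}(x)\|\le g^{(r)}(t). \tag{18}$$

Here $r\ge2$ under (A), and $2\le r<N$ under (B).

**Lemma 7** *Assume $\eta\le\beta$ and* (A) *or* (B). *Let $\|x-x_0\|\le t<r_1$, and let $\|v_i\|\le\bar v_i$ for $i\le j$, where the $\bar v_i$ come from the step for $g$ at $t$. Then $p_j([0,1])\subset B(x_0,r_1)$ and*

$$\|\Lambda(F''\circ p_j)\|\le\Lambda(g''\circ\bar p_j)\qquad(\Lambda\in\mathcal L).$$

*Proof* By Lemmas 2 and 5,

$$\|p_j(s)-x\|\le\bar y_j-t<r_1-t\le2\bar v_1.$$

This gives the inclusion.

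Under (A), we have the absolutely and uniformly convergent expansion

$$F''(p_j(s))=\sum_{r\ge0}\frac1{r!}\sum_{i_1,\dots,i_r\le j}\pi_{i_1}(s)\cdots\pi_{i_r}(s)\,F^{(r+2)}(x)v_{i_1}\cdots v_{i_r}.$$

Apply $\Lambda$ before taking norms. Each number $\Lambda(\pi_{i_1}\cdots\pi_{i_r})$ is nonnegative by Lemma 4. By (18), each term is then bounded in norm by the corresponding term obtained from (14).

Under (B), treat the terms with $r<2n$ in the same way. The Taylor remainder has norm at most $L(2\bar v_1)^{2n}/(2n)!$. By (13), its image under $\Lambda$ has norm at most

$$\frac{C_nL}{(2n)!}\,\bar v_1^{2n}\Lambda(s^{2n})\le\frac{g^{(N)}(t)}{(2n)!}\,\bar v_1^{2n}\Lambda(\pi_1^{2n}).$$

The right side is the term of $\Lambda(g''\circ\bar p_j)$ with $r=2n$ and $i_1=\dots=i_r=1$. All the unused terms are nonnegative. □

## 3 Newton-Kantorovich convergence theorem

**Theorem 2** *Let $n\ge1$, and let $g$ be as in* (5), *with $g'(\alpha)=0$ inside its interval of convergence and $\eta\le\beta$. Assume that $\Gamma_0$ exists, $\|\Gamma_0F(x_0)\|\le\eta$, $\overline{B(x_0,r_1)}\subset\Omega$, and that* (A) *or* (B) *holds.*

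*Then the sequence $x_{k+1}=x_k^+$ generated by* (3)-(4) *is well defined, and all its evaluation points lie in $B(x_0,r_1)$. It converges to the only solution $x^*$ of* (1) *in $\overline{B(x_0,r_1)}$, and*

$$\|\Gamma_0F(x_k)\|\le g(t_k),\qquad\|x_k-x^*\|\le r_1-t_k. \tag{19}$$

*In particular, if $q=\eta/\beta<1$, then*

$$\|x_k-x^*\|\le(\alpha-r_1)\frac{q^{(2n+2)^k}}{1-q^{(2n+2)^k}}. \tag{20}$$

*If $\eta=\beta$, then $\|x_k-x^*\|\le r_1(2n+2)^{-k/2}$.*

*Under* (A) *the theorem is sharp. For $F=g$ and $x_0=0$, both estimates in* (19) *are equalities. If $\eta>\beta$, this $F$ satisfies the same bounds at $x_0$ and has no zero in $[-\alpha,\alpha]$.*

*Proof* We show by induction that

$$\|x_k-x_0\|\le t_k,\qquad\|F(x_k)\|\le g(t_k). \tag{21}$$

This holds for $k=0$. Assume it for some $k$, and write $x=x_k$ and $t=t_k$.

By (18) and the Banach lemma, $\Gamma$ exists and $\|\Gamma\|\le1/|g'(t)|$. Hence $\|v_1\|\le\bar v_1$.

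Suppose that $\|v_i\|\le\bar v_i$ for $i\le j$. By Lemma 7, the curve $p_j$ lies in $B(x_0,r_1)$ and $\|D_i\|\le\bar D_i$ for $i<j$. Since $c_{iab}\ge0$, (9) gives $\|R_j\|\le\bar R_j$. If $j<n$, it follows that $\|v_{j+1}\|\le\bar v_{j+1}$. Thus all these bounds hold up to $j=n$.

Since $d_{ia}\ge0$, (9) and (18) give

$$\|J-I\|\le1+g'(t)+\sum_{i,a}d_{ia}\bar D_i\bar v_a=1+\bar J<1.$$

So $J$ is invertible, $\|J^{-1}\|\le1/|\bar J|$, and $\|w\|\le\bar w$. Consequently

$$\|x_{k+1}-x_k\|\le\bar v_1+\dots+\bar v_n+\bar w=t_{k+1}-t_k. \tag{22}$$

This proves the first part of (21) for $k+1$.

By (10), Lemma 7 and (18),

$$
\begin{aligned}
\|F(y_n)-R_n\|&\le g(\bar y_n)-\bar R_n,\\
\|F'(y_n)-J\|&\le g'(\bar y_n)-\bar J,\\
\|F''(y_n+sw)\|&\le g''(\bar y_n+s\bar w)\qquad(0\le s\le1).
\end{aligned}
$$

Insert these bounds into (11) for $F$, and compare with (11) for $g$. This gives $\|F(x_{k+1})\|\le g(t_{k+1})$ and completes the induction.

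By Lemma 6, $t_k\to r_1$. By (22), $x_k$ converges to a point $x^*$ with $\|x_k-x^*\|\le r_1-t_k$. By (21), $F(x^*)=0$. The explicit bounds follow from Lemma 6.

Uniqueness follows by the classical argument [1]. Let $z$ be any zero in the closed ball. Put

$$z_0=x_0,\quad z_{l+1}=z_l-F(z_l),\qquad \tau_0=0,\quad \tau_{l+1}=\tau_l+g(\tau_l).$$

Then $\tau_l$ increases to $r_1$. Integrating the first inequality in (18) along segments gives, by induction, $\|z_{l+1}-z_l\|\le\tau_{l+1}-\tau_l$ and $\|z-z_l\|\le r_1-\tau_l$. So $z=\lim z_l$, which does not depend on $z$.

For $F=g$ and $x_0=0$ we have $x_k=t_k$ and $x^*=r_1$, so equality holds in (19). If $\eta>\beta$ and $|t|\le\alpha$, then $g(t)\ge\eta-\beta>0$ for $t\ge0$, and $g(t)\ge\eta>0$ for $t\le0$. □

Taking $\gamma_r=\gamma^{r-1}$ gives $\alpha=(1-1/\sqrt2)/\gamma$ and $\beta=(3-2\sqrt2)/\gamma$. We obtain the following point estimate.

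**Corollary 1** *Let $\gamma>0$, and let $F$ be the sum of its Taylor series at $x_0$ on $B(x_0,1/\gamma)$. Suppose that $\|\Gamma_0F(x_0)\|\le\eta$ and $\|\Gamma_0F^{(r)}(x_0)\|\le r!\,\gamma^{r-1}$ for all $r\ge2$. If*

$$\gamma\eta\le3-2\sqrt2,$$

*then* (3)-(4) *converges from $x_0$ to a zero of $F$, for every $n$. If the inequality is strict,* (20) *holds with $q=(3+2\sqrt2)\gamma\eta$.*

**Corollary 2** *Suppose that $F(x^*)=0$, that $F'(x^*)$ is invertible, and that $F^{(2n+1)}$ is Lipschitz near $x^*$. Then there is a constant $C$ such that*

$$\|x^+-x^*\|\le C\|x-x^*\|^{2n+2}$$

*for all $x$ near $x^*$.*

*Proof* For $x\ne x^*$ near $x^*$, condition (B) holds at $x_0=x$ with fixed positive $\gamma_2,\dots,\gamma_N$, with $\gamma_r=0$ for $r>N$, and with $\eta=\|\Gamma F(x)\|=O(\|x-x^*\|)$. By Lemma 5, $r_1\le2\eta$. Since $x^*$ is an isolated zero, it is the zero given by Theorem 2. Now use (20) with $k=1$. □

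The exponent cannot be raised by using the same information differently. The proof is the usual perturbation argument of the theory of maximal order (see Woźniakowski [17]), and we include it for completeness.

**Proposition 1** *Let $X=Y=\mathbb R$. Consider any deterministic rule that computes $x^+$ from $x$, $F(x)$, $F'(x)$ and $n$ adaptively chosen values of $F''$. For each $\varepsilon\in(0,\frac14]$ there is $c>0$ with the following property. For every $x\in(0,1]$, some polynomial $F$ of degree at most $2n+2$, with coefficients within $\varepsilon$ of those of the identity, has a unique zero $x^*$ in $[-1,1]$ and satisfies*

$$|x^+-x^*|\ge c\,|x-x^*|^{2n+2}.$$

*Proof* Let $z_1,\dots,z_n$ be the points chosen by the rule for $F_0(z)=z$. Define $H$ by

$$H(x)=H'(x)=0,\qquad H''(z)=\prod_{j=1}^n\frac{(z-z_j)^2}{(1+|z_j|)^2}.$$

The coefficients of $H$ are bounded by a constant $A\ge1$ depending only on $n$. The polynomial $F_1=F_0+\varepsilon H/A$ supplies the same data as $F_0$, so the rule gives the same $x^+$ for both.

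On $[-1,1]$ we have $0\le H''\le1$, and hence $\frac12\le F_1'\le\frac32$. A subset of $[x/2,x]$ of measure at least $x/4$ lies at distance at least $x/(8n)$ from every $z_j$. On that subset $H''\ge(x/(24n))^{2n}$. Therefore

$$c_1x^{2n+2}\le H(0)=\int_0^xzH''(z)\,dz\le\tfrac12x^2,$$

with $c_1>0$ depending only on $n$.

The zero $z^*$ of $F_1$ in $[-1,1]$ thus satisfies $c_2x^{2n+2}\le|z^*|\le x$, with $c_2=2\varepsilon c_1/(3A)$. The point $x^+$ is at distance at least $|z^*|/2$ from one of the zeros $0$ and $z^*$. Both zeros lie within $2x$ of $x$, and the claim follows. □

## 4 Numerical examples

The numbers in this section are a priori bounds obtained from Theorem 2.

**Example 1** For $n=2$ we have $P_2=s^2-\frac45s+\frac1{10}$. The two evaluation points of the sixth-order method are

$$u_1=x+\frac{4-\sqrt6}{10}\,v_1,\qquad u_2=x+\frac{4+\sqrt6}{10}\,v_1+\frac{2+3\sqrt6}{25}\,v_2,$$

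where $v_1=-\Gamma F(x)$ and $v_2=-\frac12\Gamma F''(u_1)v_1^2$. In general $u_2$ does not lie on the line of the Newton step.

**Example 2** Let

$$F(x)=\tfrac16x^3+\tfrac16x^2-\tfrac56x+c,\qquad x_0=0,\quad c>0.$$

The case $c=\frac13$ is the test equation of [7]. The majorant is $g(t)=\frac65c-t+\frac15t^2+\frac15t^3$, with $\alpha=1$ and $\beta=\frac35$.

Every method of the family converges when $c\le\frac12$. For $c<\frac12$, (20) holds with $q=2c$. For $c=\frac12$ the solution $x^*=1$ is a double root, and $1-x_k\le(2n+2)^{-k/2}$. For $c>\frac12$ there is no solution in $[-1,1]$.

**Example 3** Let $X=Y=C[0,1]$, and let $G$ be the inverse of $-d^2/ds^2$ with zero boundary values. Bratu's problem is

$$F(x)=x-\lambda G(e^x)=0,\qquad0<\lambda<\pi^2.$$

Take $x_0=0$. The operator $(I-\lambda G)^{-1}\lambda G$ is positive. Its norm is therefore the maximum of the solution of $-u''=\lambda(u+1)$, $u(0)=u(1)=0$, namely

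$$\mu=\sec(\sqrt\lambda/2)-1.$$

Condition (A) holds with $\eta=\mu$ and $\gamma_r=\mu/r!$. Thus

$$g(t)=\mu e^t-(1+\mu)t,\qquad\alpha=\ln\frac{1+\mu}{\mu},\qquad\beta=(1+\mu)\alpha-1.$$

The condition $\eta\le\beta$ becomes $\cos(\sqrt\lambda/2)\ge1-e^{-1}$. So all the methods converge from $x_0=0$ for $0<\lambda\le3.14$. For $\lambda=1$ we have $\alpha<2.11$ and $q<0.1002$, and (20) gives Table 1.

**Table 1** Guaranteed bounds on $\|x_k-x^*\|$ in Example 3, with $\lambda=1$

| $k$ | $n=1$, method (2) | $n=2$ | $n=3$ |
|---|---|---|---|
| 1 | $2.2\times10^{-4}$ | $2.2\times10^{-6}$ | $2.2\times10^{-8}$ |
| 2 | $2.2\times10^{-16}$ | $2.3\times10^{-36}$ | $2.4\times10^{-64}$ |

## 5 Conclusions

The fourth-order super-Halley method extends to a family in which each additional value of $F''$ raises the order by two, the most this information allows. For analytic operators the higher order costs nothing in the Newton-Kantorovich condition: every member converges up to the existence threshold, with the error bound (20) below it.

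Under finite smoothness the same conclusions hold with the factor $C_n$ in one coefficient of the majorant. We have not optimized this factor, so for $n=1$ condition (B) is not claimed to improve on Theorem 1. We do not know whether $C_n$ can be replaced by $1$ for all $n$.
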